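# The Exact Price of Relearning: Widening, Narrowing, and Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who rebuilds her ambiguity set may abandon the plan that her initial set recommended. We determine the largest resulting loss over all bounded rewards, both for a sophisticated agent, who foresees the rebuilding, and for a naive agent, who does not. On every finite tree, both prices follow from an exact recursion in functions of one variable. The recursion gives an approximation scheme and shows that the prices coincide when each evaluator holds a single prior. For Gaussian evidence with arbitrary compact convex sets of means, both prices have closed forms, and foresight exchanges the roles of widening and narrowing. Rebuilding a credible interval with multiplier $z$ for $T$ periods can cost a sophisticated agent all but $\Theta(T^{-z^2/8}/\sqrt{\log T})$ of a unit stake. With finitely many parameters, the worst price over all experiments is comparable to a directed path length of the ambiguity shapes, uniformly in the horizon.

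**Keywords:** Price of Relearning; sophisticated and naive choice; trade-off functions.

## 1. Introduction

A manager reports a 95% credible interval every week and plans against its pessimistic end. Her intervals get shorter. Yet each is wider than the interval she would obtain by updating last week's models one at a time, so each week's manager is more cautious than her predecessor would like. How much can this cost, and does it help that she sees it coming?

Yanç (2026a) calls the loss, as judged by the initial evaluator, the *Price of Relearning*. He represents its worst case over bounded rewards through a set of vectors with one coordinate for every past evaluator, or *vintage*. He also proves that these vectors cannot in general be compressed, and that the initial and current ambiguity sets do not determine the price. We show that the price can nevertheless be calculated by comparing two evaluators at a time. A reconstruction *widens* when it adds models to an inherited set, and *narrows* when it drops models.

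**Direction Principle.** *Under Gaussian evidence, narrowing accumulates as a sum for a sophisticated agent, and widening accumulates as a root sum of squares. For a naive agent the roles are exchanged.*

We proceed through four questions. *What determines the price?* Theorem 3.1 gives an exact one-variable recursion on every finite controlled tree. *Can it be solved?* Theorem 4.2 gives the Gaussian closed form. *What does standard practice cost?* Section 5 prices the credible-interval rule and finds its best repair. *What does concentration cost?* Theorem 6.1 gives matching horizon-free bounds for finite parameter spaces.

**Relation to the literature.** Naive and sophisticated planning go back to Strotz (1955) and Pollak (1968), and rectangular multiple priors to Epstein and Schneider (2003). The closest work is Yanç (2026a), whose model we use. For the worst-case price it provides the vector representation, a possibly exponential mixed-integer program, an upper bound summed over pairs of dates, and an exact formula for stagewise menus. Yanç (2026b) computes the loss in a particular Gaussian portfolio problem, under a no-exit condition, as a weighted integral of squared budget differences. Our widening term is an analogue of that integral, but governs the worst case over all payoffs. Iancu et al. (2015) compare static and nested risk measures as evaluations of given costs.

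For present bias, O'Donoghue and Rabin (1999) and Kleinberg et al. (2016) show that the ranking of naive and sophisticated agents reverses between costs and rewards. Our reflection result is in that spirit. Our extremal problems resemble their stopping examples and the procrastination graphs of Kleinberg and Oren (2014). Tang et al. (2017) also organize a worst-case analysis around the nodes where plan and behavior part. The Gaussian inequality we use is the Neyman–Pearson calculation behind the composition rules of Dong et al. (2022), and the map in it is the transform of Wang (2000). Our contribution is the reduction of worst-case relearning to such functions, together with the resulting formulas.

## 2. Vintages, Foresight, and Two Prices

We recall the model and add the naive agent.

A finite tree has dates $0,\dots,T$ and root $h_0$. At a date-$t$ history $h$, an action $a$ and an observation $y$ lead to $(h,a,y)$. Each vintage $s\le t$ has a nonempty compact set $\mathcal K_{s,t}(h,a)$ of laws for $y$, with lower expectation $\rho_s^{h,a}$. Rewards may be chosen freely at all histories subject to $|r(h,a)|\le R_t$ and $|g(h_T)|\le G$. For $\beta\in(0,1]$, put $B_T=G$, $B_t=R_t+\beta B_{t+1}$ and $I_t=[-B_t,B_t]$.

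Vintage $s$ assigns values $V_s^\pi$ to a pure policy $\pi$ and has precommitment values $P_s$. Both equal $g$ at date $T$, and
$$
\begin{aligned}
Q_s^\pi(h,a)&=r(h,a)+\beta\rho_s^{h,a}\big(V_s^\pi(h,a,\cdot)\big), & V_s^\pi(h)&=Q_s^\pi(h,\pi(h)),\\
P_s(h,a)&=r(h,a)+\beta\rho_s^{h,a}\big(P_s(h,a,\cdot)\big), & P_s(h)&=\max_aP_s(h,a).
\end{aligned}
$$

**Definition 2.1 (The two prices).** A policy is *sophisticated* if $\pi(h)$ maximizes $Q_t^\pi(h,\cdot)$ at every history $h$, where $t$ is the date of $h$. It is *naive* if $\pi(h)$ always maximizes $P_t(h,\cdot)$. The prices $\mathfrak d^{\rm S}$ and $\mathfrak d^{\rm N}$ are the suprema of
$$P_0(h_0)-V_0^\pi(h_0)$$
over all rewards and all sophisticated or naive policies, respectively.

Thus $\mathfrak d^{\rm S}$ is the divergence $\mathfrak d_0^{\rm RL,SPE}$ of Yanç (2026a). A *unit stake* means $\beta=1$, no stage rewards, and $g\in[0,1]$; up to a shift, this is the case $G=1/2$. For a unit stake, neither price changes if the relevant choices must be strict (EC.1).

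We write $|\cdot|$ for the Euclidean norm and
$$e(A,B)=\max_{a\in A}\min_{b\in B}|a-b|$$
for the excess of one compact set over another. It vanishes exactly when $A\subseteq B$.

## 3. Pricing Relearning Two Evaluators at a Time

The useful state records how low one valuation can be when another is required to be high.

### 3.1 The frontier recursion

For a date-$t$ history $h$, vintages $i,j,s\le t$ and $x\in I_t$, define the *frontiers*
$$
\begin{aligned}
F_h^{i\to j}(x)&=\min\{V_j^\pi(h): V_i^\pi(h)\ge x\},\\
S_h^s(x)&=\min\{V_s^\pi(h): P_0(h)\ge x,\ \pi\text{ sophisticated}\},\\
N_h^s(x)&=\min\{V_0^\pi(h): P_s(h)\ge x,\ \pi\text{ naive}\}.
\end{aligned}
$$
The minima range over rewards and policies on the subtree at $h$. At date $T$, every frontier is the identity. By definition,
$$
\mathfrak d^{\rm S}=\max_x\{x-S_{h_0}^0(x)\},\qquad \mathfrak d^{\rm N}=\max_x\{x-N_{h_0}^0(x)\}. \tag{1}
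$$
For frontiers $f=(f_y)$ at the successors of $(h,a)$, let
$$
\mathsf T_{h,a}^{i\to j}f(x)=\min\Big\{c+\beta\rho_j^{h,a}\big((f_y(x_y))_y\big):\ c+\beta\rho_i^{h,a}\big((x_y)_y\big)\ge x,\ |c|\le R_t,\ x_y\in I_{t+1}\Big\}.
$$
Abbreviate $F_{h,a}^{i\to j}=\mathsf T_{h,a}^{i\to j}F^{i\to j}$, $S_{h,a}^s=\mathsf T_{h,a}^{0\to s}S^s$ and $N_{h,a}^s=\mathsf T_{h,a}^{s\to0}N^s$.

**Theorem 3.1 (Exact frontier recursion).** *At every history of date $t<T$, we have $F_h^{i\to j}=\min_aF_{h,a}^{i\to j}$ and*
$$
\boxed{
\begin{aligned}
S_h^s&=\min\Big\{\min_aS_{h,a}^s,\ \ \min_{a\ne b}F_{h,b}^{t\to s}\circ S_{h,a}^t\Big\},\\
N_h^s&=\min\Big\{\min_aN_{h,a}^s,\ \ \min_{a\ne b}N_{h,a}^t\circ F_{h,b}^{s\to t}\Big\}.
\end{aligned}} \tag{2}
$$
*The minimum over $a\ne b$ is omitted if there is only one action.*

*Proof idea.* Either the current self takes the planned action, or she takes another. In the second case the two actions lead to disjoint subtrees, linked only by her own comparison. The valuation of interest therefore passes through one number. EC.1 proves both inequalities.

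The recursion is consistent with the lower bounds of Yanç (2026a). It does not recover the full vector of vintage values, and it uses the off-diagonal kernels.

### 3.2 Reflection and computation

**Corollary 3.2 (Equal prices without ambiguity).** *If every $\mathcal K_{s,t}(h,a)$ is a singleton, then $\mathfrak d^{\rm S}=\mathfrak d^{\rm N}$.*

*Proof idea.* Negating rewards reverses every arrow and every composition in (2). EC.1 gives the details.

The vintages may disagree arbitrarily here, so the corollary covers every non-Bayesian rule for revising a single prior. Any worst-case advantage or disadvantage of foresight comes from ambiguity.

**Corollary 3.3 (Approximation scheme).** *Consider a unit stake. Let the tree and its kernels be generated by a state graph with $X$ date–state pairs, at most $A$ actions, $Y$ observations, and $J$ listed laws per set. Payoffs remain free on histories. For $\varepsilon\in(0,1]$, both prices can be computed within $\varepsilon$ in*
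$$O\big(XT^2A^2JY(n+1)^Y\big)$$
*arithmetic operations, where $n=\lceil(4T+1)(T+1)/\varepsilon\rceil$.*

*Proof idea.* Run (2) on a grid. A small bonus for following a policy converts approximate optimality into exact optimality. EC.1 bounds the error.

For fixed $Y$ this is polynomial in the size of the graph and in $1/\varepsilon$, although the tree may be exponentially large. The NP-hardness theorem of Yanç (2026a) concerns a different class, in which rewards are shared across histories.

## 4. The Gaussian Price in Closed Form

Under Gaussian evidence, the frontiers needed for the price belong to a one-parameter family.

Let the observation after date $t$ be $\xi_{t+1}\in\mathbb R^n$, and let
$$\mathcal K_{s,t}=\{\mathcal N(c,I):c\in C_{s,t}\}$$
for arbitrary nonempty compact convex sets $C_{s,t}$ that do not depend on the history or action. There are finitely many actions, and at least two, at each date. The stake is one, and payoffs and policies are Borel.

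Write $\rho_C(u)=\min_{c\in C}\mathbb E_{\mathcal N(c,I)}u$. With $\Phi$ the standard normal distribution function, define
$$W_\mu(x)=\Phi(\Phi^{-1}(x)-\mu),\qquad x\in[0,1].$$
These maps are increasing, and $W_\mu\circ W_\nu=W_{\mu+\nu}$.

**Lemma 4.1 (One Gaussian step).** *Let $A,B$ be nonempty, compact and convex, let $\mu\ge0$, and put $D=\sqrt{\mu^2+e(B,A)^2}$. Every Borel $u:\mathbb R^n\to[0,1]$ satisfies*
$$\rho_B(W_\mu\circ u)\ge W_D(\rho_A(u)).$$
*Equality holds for a jointly Borel family $(u_x)_{x\in[0,1]}$ with $\rho_A(u_x)=x$.*

For $1\le t<T$, define nonnegative numbers $d_t,\mu_t$ as follows, and set $d_0=\mu_0=\mu_T=0$.

| Agent | $d_t$ | $\mu_t^2$ |
|---|---|---|
| Sophisticated | $e(C_{t,t},C_{0,t})$ | $\sum_{l=t}^{T-1}e(C_{t-1,l},C_{t,l})^2$ |
| Naive | $e(C_{0,t},C_{t,t})$ | $\sum_{l=t}^{T-1}e(C_{t,l},C_{t-1,l})^2$ |

**Theorem 4.2 (Exact Gaussian price).** *For either agent, the price is attained and equals*
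$$
\boxed{\ \mathfrak d=2\Phi(D_0/2)-1,\qquad D_T=0,\qquad D_t=\sqrt{d_t^2+(D_{t+1}+\mu_{t+1})^2}.\ } \tag{3}
$$

*Proof idea.* Passing a valuation between consecutive vintages adds $\mu_{t+1}$ to the index of $W$. Passing it through an observation adds $d_t$ in quadrature. A stopping problem makes every step an equality. EC.2 proves the lemma and the theorem.

Induction and the triangle inequality give
$$\max\{\|d\|_2,\|\mu\|_1\}\le D_0\le\|d\|_2+\|\mu\|_1. \tag{4}$$
For the sophisticated agent, $d_t$ measures widening relative to vintage $0$, and $\mu_t$ measures narrowing relative to vintage $t-1$. The naive row reverses each excess. This is the Direction Principle.

## 5. What a Credible Interval Costs

We apply the formula to the demand-learning model of Yanç (2026a), with an arbitrary unit-stake payoff in place of revenue.

### 5.1 Interval protocols

Demand is $Y_{t+1}=\alpha-\theta p+\epsilon_{t+1}$, with independent $\mathcal N(0,\sigma^2)$ noise. Until Proposition 5.3, the price $p>0$ is fixed and actions affect only payoffs. The nominal posterior is $\mathcal N(m_t,v_t)$, where $v_t^{-1}=v_0^{-1}+tp^2/\sigma^2$.

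A protocol is a deterministic sequence of budgets $k_s\ge0$. Vintage $s$ starts from the laws $\mathcal N(m_s+v_sq,v_s)$ with $|q|\le k_s$, and Bayesian updating preserves $q$. Put $\omega_t=\sqrt{v_t-v_{t+1}}$. Under the candidate indexed by $q$,
$$\xi_{t+1}=\frac{\alpha-pm_t-Y_{t+1}}{\sqrt{\sigma^2+p^2v_t}}\sim\mathcal N(q\omega_t,1).$$
Hence $C_{s,t}=\omega_t[-k_s,k_s]$. For the sophisticated agent,
$$d_t=(k_t-k_0)_+\,\omega_t,\qquad \mu_t=(k_{t-1}-k_t)_+\sqrt{v_t-v_T}. \tag{5}$$
For the naive agent, both budget differences change sign.

**Corollary 5.1 (When foresight helps).** *If the budgets are nondecreasing, then $\mathfrak d^{\rm S}\le\mathfrak d^{\rm N}$. If they are nonincreasing, then $\mathfrak d^{\rm S}\ge\mathfrak d^{\rm N}$. Each inequality is strict if the budget changes at two or more dates before $T$.*

*Proof.* The vector $((k_t-k_0)\omega_t)_{t<T}$ is the sum over $l$ of $(k_l-k_{l-1})(\omega_t\mathbf 1_{t\ge l})_{t<T}$. For nondecreasing budgets, the sophisticated index $D_0$ is the norm of the sum, and the naive index is the sum of the norms. For nonincreasing budgets the roles are exchanged. No two nonzero summands are parallel. $\square$

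### 5.2 The fixed-level rule

The credible interval $m_t\pm z\sqrt{v_t}$, with $z>0$, has the increasing budgets $k_t=z/\sqrt{v_t}$. Write $D^{\rm S}$ and $D^{\rm N}$ for the two values of $D_0$.

**Corollary 5.2 (Price of a fixed credible level).** *For this rule,*
$$
(D^{\rm S})^2=z^2\sum_{t=1}^{T-1}\Big(1-\sqrt{\tfrac{v_t}{v_0}}\Big)^2\Big(1-\tfrac{v_{t+1}}{v_t}\Big),\qquad
D^{\rm N}=z\sum_{t=1}^{T-1}\Big(1-\sqrt{\tfrac{v_t}{v_{t-1}}}\Big)\sqrt{1-\tfrac{v_T}{v_t}}. \tag{6}
$$
*As $T\to\infty$ with the other parameters fixed,*
$$
\boxed{\ 1-\mathfrak d^{\rm S}=\Theta\!\Big(\frac{T^{-z^2/8}}{\sqrt{\log T}}\Big),\qquad 1-\mathfrak d^{\rm N}=\exp\!\Big(-\frac{z^2}{32}\log^2T+O(\log T)\Big).\ } \tag{7}
$$

EC.3 proves this and the remaining results of the section. Every positive credible level eventually puts the whole stake at risk, even though the intervals shrink to a point.

The sophisticated worst case is a simple selling problem. Put $D=D^{\rm S}$. A claim pays one if
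$$\sum_{t<T}d_t(\xi_{t+1}+k_0\omega_t)\ge-D^2/2. \tag{8}$$
At each date the agent may sell it for its conditional probability of paying, computed with independent $\xi_{l+1}\sim\mathcal N(-k_l\omega_l,1)$. A self who expects her successor to sell is willing to sell now. The initial self therefore accepts $\Phi(-D/2)$ for a claim that she values at $\Phi(D/2)$.

The same example settles the case in which prices control learning.

**Proposition 5.3 (Controlled information).** *Let the actions be prices from a fixed finite set of at least two positive numbers, and let $k_t=z/\sqrt{v_t}$ along the realized path. Then $\mathfrak d^{\rm S}=2\Phi(D/2)-1$, where $D^2$ is the maximum of the first expression in (6) over deterministic price sequences. The first rate in (7) is unchanged.*

For a sense of scale, let observations become frequent and weak while $\Lambda=\sqrt{v_0/v_T}$ stays fixed. Then
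$$(D^{\rm S})^2\to z^2\big(2\log\Lambda-3+4\Lambda^{-1}-\Lambda^{-2}\big),\qquad D^{\rm N}\to z\big(\operatorname{arcosh}\Lambda-\sqrt{1-\Lambda^{-2}}\big). \tag{9}$$
At $z=1.96$, the sophisticated and naive prices are about $0.28$ and $0.34$ when $\Lambda=2$. They are about $0.83$ and $0.95$ when $\Lambda=10$.

### 5.3 The limits of repair

**Proposition 5.4 (Optimal repair and summability).** *Let the price $p$ be fixed.*

*(i) Fix $\kappa\ge z/\sqrt{v_0}$. Among protocols with $k_0\le\kappa$ whose intervals always contain $m_t\pm z\sqrt{v_t}$, both prices are minimized by*
$$k_t^*=\max\{\kappa,\ z/\sqrt{v_t}\}.$$
*For fixed $\kappa$, this protocol still obeys (7).*

*(ii) Let $(k_t)_{t\ge0}$ be nondecreasing, with interval half-widths $\varrho_t=k_tv_t$. Then*
$$\sup_T\mathfrak d^{\rm S}<1\iff\sum_{t\ge1}\varrho_t^2<\infty,\qquad \sup_T\mathfrak d^{\rm N}<1\iff\sum_{t\ge1}\varrho_t/\sqrt t<\infty.$$

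The best repair starts wide, inherits until the required level would fail, and then rebuilds as little as possible. For half-widths of order $t^{-1/2}(\log t)^{-\gamma}$, avoiding total loss requires $\gamma>1/2$ with foresight and $\gamma>1$ without it.

## 6. What Concentration Costs

For a finite parameter space, Yanç (2026a) shows that nondegenerate ambiguity cannot both concentrate and agree with Bayesian inheritance under rich evidence. We now measure what concentration costs.

For probability vectors $\nu,p$ on $m$ parameters, let $\nu\oplus p$ be their normalized coordinatewise product. Fix $\eta>0$ and nonempty compact convex *shapes* $K_0,\dots,K_{T-1}$ of probability vectors with all coordinates at least $\eta$. At nominal posterior $p$, vintage $s$ holds the priors $K_s\oplus p$; this form is preserved by Bayesian updating. Its kernel set consists of their predictive laws. Convexity loses no generality, because $\nu\mapsto\nu\oplus p$ maps segments onto segments. Define the directed lengths
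$$
M^{\rm S}=\sum_{t=1}^{T-1}e(K_{t-1},K_t)+\max_te(K_t,K_0),\qquad
M^{\rm N}=\sum_{t=1}^{T-1}e(K_t,K_{t-1})+\max_te(K_0,K_t).
$$

**Theorem 6.1 (Horizon-free price of a shape sequence).** *For either agent, let $\bar{\mathfrak d}$ be the supremum of the unit-stake price over all interior nominal priors and all finite controlled experiments with positive likelihoods. With $M$ the corresponding length,*
$$\boxed{\ \min\{\tfrac12,\tfrac1{32}M\}\le\bar{\mathfrak d}\le\min\{1,c_\eta M\},\ }$$
*where $c_\eta$ depends only on $\eta$.*

*Proof idea.* Two shapes disagree about an observation only to the extent that it moves the posterior. The expected total squared movement is bounded, even when nature changes priors at every node. For the lower bound, all information arrives last. EC.4 gives both arguments.

The general upper bound of Yanç (2026a) sums defects over pairs of dates and can grow quadratically in $T$. By contrast, take concentric Euclidean log-ratio balls with nonincreasing radii $r_t\le1$. Softmax is 1-Lipschitz and taking convex hulls does not increase an excess, so $M\le r_0$. Shrinking such balls to a point therefore costs $O_m(r_0)$, whatever the schedule, horizon and experiment.

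## 7. Discussion and Conclusion

An equilibrium may depend on every vintage, but its worst-case loss can be computed from pairwise comparisons. These comparisons are directed. A symmetric distance between ambiguity sets cannot distinguish widening from narrowing, and that distinction decides whether foresight helps.

The prices are worst cases over designed payoffs, so a given revenue problem may lose much less. Theorem 4.2 requires sets that are deterministic in standardized coordinates. Corollary 3.3 is polynomial only for a bounded number of observations per step, and we have not optimized $c_\eta$.

## References

Dong J, Roth A, Su WJ (2022) Gaussian differential privacy. *J. Roy. Statist. Soc. B* 84(1):3–37.

Epstein LG, Schneider M (2003) Recursive multiple-priors. *J. Econom. Theory* 113(1):1–31.

Iancu DA, Petrik M, Subramanian D (2015) Tight approximations of dynamic risk measures. *Math. Oper. Res.* 40(3):655–682.

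Kleinberg J, Oren S (2014) Time-inconsistent planning: A computational problem in behavioral economics. arXiv:1405.1254.

Kleinberg J, Oren S, Raghavan M (2016) Planning problems for sophisticated agents with present bias. arXiv:1603.08177.

O'Donoghue T, Rabin M (1999) Doing it now or later. *Amer. Econom. Rev.* 89(1):103–124.

Pollak RA (1968) Consistent planning. *Rev. Econom. Stud.* 35(2):201–208.

Strotz RH (1955) Myopia and inconsistency in dynamic utility maximization. *Rev. Econom. Stud.* 23(3):165–180.

Tang P, Teng Y, Wang Z, Xiao S, Xu Y (2017) Computational issues in time-inconsistent planning. *Proc. AAAI*; arXiv:1411.7472.

Wang SS (2000) A class of distortion operators for pricing financial and insurance risks. *J. Risk Insurance* 67(1):15–36.

Yanç H (2026a) The Price of Relearning: Ambiguity provenance in dynamic decisions. arXiv:2608.16255.

Yanç H (2026b) Bayesian confidence recalibration and research-equilibrium criticality: Temporal support in robust portfolios. arXiv:2609.03741.

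---

# Electronic Companion

## EC.1 Proofs for the Frontier Recursion

**Proof of Theorem 3.1.** There are finitely many policies. For each, the constraints defining a frontier are jointly closed in $x$ and the rewards, and the reward box is compact. Rewards depending only on the date give every vintage any prescribed common value in $I_t$. Hence each frontier is attained, nondecreasing and lower semicontinuous, and satisfies $f(x)\le x$. The minimum defining $\mathsf T$ is then attained as well.

*Step 1: one branch.* We claim that
$$S_{h,a}^s(x)=\min\{Q_s^\pi(h,a):P_0(h,a)\ge x,\ \pi\text{ sophisticated after }(h,a)\}.$$
Given a feasible pair on the right, set $c=r(h,a)$ and $x_y=P_0(h,a,y)$. Then $V_s^\pi(h,a,y)\ge S_{(h,a,y)}^s(x_y)$, so monotonicity of $\rho_s^{h,a}$ gives $Q_s^\pi(h,a)\ge S_{h,a}^s(x)$. Conversely, take a minimizer $(c,(x_y))$ for $\mathsf T$, and put a pair attaining $S_{(h,a,y)}^s(x_y)$ on each of the disjoint successor subtrees. This gives equality. The same argument shows that
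$$
\begin{aligned}
N_{h,a}^s(x)&=\min\{Q_0^\pi(h,a):P_s(h,a)\ge x,\ \pi\text{ naive after }(h,a)\},\\
F_{h,a}^{i\to j}(x)&=\min\{Q_j^\pi(h,a):Q_i^\pi(h,a)\ge x\}.
\end{aligned}
$$
The formula for $F_h^{i\to j}$ follows.

*Step 2: enforcing a plan.* To *floor* an action, give it and everything after it the smallest allowed rewards. A floored date-$l$ action is worth $-B_l$ to every vintage under every policy.

Given rewards and a policy $\pi$ after $(h,b)$, floor every departure from $\pi$ at histories reached by following $\pi$. No value $Q_s^\pi(h,b)$ changes. Backward induction gives $P_s=V_s^\pi$ at all later histories, for every vintage. Thus $\pi$ is both sophisticated and naive there, and $P_s(h,b)=Q_s^\pi(h,b)$. Call the resulting pair *enforced*.

*Step 3: the sophisticated agent.* Let $\pi$ be sophisticated and $P_0(h)\ge x$. Let $a$ attain $P_0(h)$, and put $b=\pi(h)$. If $a=b$, Step 1 gives $V_s^\pi(h)\ge S_{h,a}^s(x)$. Otherwise,
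$$Q_t^\pi(h,b)\ge Q_t^\pi(h,a)\ge S_{h,a}^t(x),$$
so $V_s^\pi(h)=Q_s^\pi(h,b)\ge F_{h,b}^{t\to s}(S_{h,a}^t(x))$.

Each candidate in (2) is attained. For $S_{h,a}^s(x)$, use its minimizer after $a$, floor the other actions, and choose $a$. For the composition, put $x'=S_{h,a}^t(x)$ and use its minimizer after $a$. After $b$, use an enforced minimizer for $F_{h,b}^{t\to s}(x')$, and floor the remaining actions. Then $P_0(h)\ge x$ and $Q_t^\pi(h,b)\ge x'=Q_t^\pi(h,a)$. Choosing $b$ is sophisticated and gives the required value.

*Step 4: the naive agent.* Let $\pi$ be naive and $P_s(h)\ge x$. Let $b$ attain $P_s(h)$, and put $a=\pi(h)$. If $a=b$, then $V_0^\pi(h)\ge N_{h,a}^s(x)$. Otherwise, let $\pi'$ be optimal for vintage $s$ after $b$. Then
$$P_t(h,a)\ge P_t(h,b)\ge Q_t^{\pi'}(h,b)\ge F_{h,b}^{s\to t}(x),$$
so $V_0^\pi(h)\ge N_{h,a}^t(F_{h,b}^{s\to t}(x))$.

The first candidate is attained by flooring the other actions. For the second, use an enforced minimizer for $x'=F_{h,b}^{s\to t}(x)$ after $b$. Use a minimizer for $N_{h,a}^t(x')$ after $a$, and floor the rest. Then $P_s(h)\ge x$ and $P_t(h,a)\ge x'=P_t(h,b)$. Choosing $a$ is naive and gives the required value. $\square$

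**Proof of Corollary 3.2.** Call $f,f^*:I_t\to I_t$ *mirrors* if
$$f(x)\le u\iff f^*(-u)\le-x\qquad\text{for all }x,u\in I_t.$$
The identity is its own mirror, and finite minima of mirrors are mirrors. Also $f_2^*\circ f_1^*$ mirrors $f_1\circ f_2$, since
$$f_1(f_2(x))\le u\iff f_2(x)\le-f_1^*(-u)\iff f_2^*(f_1^*(-u))\le-x.$$
Let $q_i,q_j$ be the singleton kernels at $(h,a)$. The inequality $\mathsf T^{i\to j}f(x)\le u$ holds exactly when some $|c|\le R_t$ and $x_y,u_y\in I_{t+1}$ satisfy
$$f_y(x_y)\le u_y,\qquad c+\beta\sum_yq_i(y)x_y\ge x,\qquad c+\beta\sum_yq_j(y)u_y\le u.$$
Replacing $(c,x_y,u_y)$ by $(-c,-u_y,-x_y)$ shows that $\mathsf T^{j\to i}f^*$ mirrors $\mathsf T^{i\to j}f$. By Theorem 3.1 and backward induction, $F^{j\to i}$ mirrors $F^{i\to j}$, and $N^s$ mirrors $S^s$. Mirrors have the same value of $\max\{x-u:f(x)\le u\}$. Now apply (1). $\square$

**Making choices strict.** For a unit stake and a policy $\pi$, set
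$$g'=(1-\gamma)g+\gamma\tau/T,\qquad 0<\gamma<1.$$
In the sophisticated case, let $\tau$ count the dates at which the action agrees with $\pi$. In the naive case, let it count the dates before the first disagreement.

Suppose $\pi(h)$ has advantage $\Delta$ over another action, in the values used by the acting self. Under $g'$ its advantage is at least
$$(1-\gamma)\Delta+\gamma/T. \tag{10}$$
For the sophisticated agent this holds at every history, because a one-period deviation lowers $\tau$ by exactly one. For the naive agent it holds at every date-$t$ history reached by following $\pi$: agreement guarantees $\tau\ge t+1$, and disagreement fixes $\tau=t$. Elsewhere the policy can be redefined to be naive without changing its root value. Since $|g'-g|\le\gamma$, the loss changes by at most $2\gamma$. This argument also applies to the Gaussian model.

**Proof of Corollary 3.3.** Define a rounded model by rounding terminal payoffs and every lower expectation down to multiples of $1/n$. Steps 1–4 above use only monotonicity of the evaluators, preservation of constants, and attainment of minima. They therefore hold on the grid.

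Frontiers depend on the history only through the date and state. Each state–action pair has $O(T^2)$ frontiers. Each is tabulated by enumerating at most $(n+1)^Y$ vectors at cost $O(JY)$ apiece. Including the compositions in (2) gives the stated operation count.

Put $\delta=(T+1)/n$. Every rounded value lies between the exact value minus $\delta$ and the exact value. Thus advantages and losses differ between the models by at most $\delta$. Take a worst-case pair $(g,\pi)$ in either model. Its exact advantages are at least $-\delta$. With $\gamma=2T\delta$, (10) makes them at least $\delta$. The policy is then admissible for $g'$ in both models, after redefinition off its own paths in the naive case. Hence the exact and rounded prices differ by at most $2\gamma+\delta=(4T+1)\delta\le\varepsilon$. $\square$

## EC.2 Proofs for the Gaussian Price

The Gaussian expectation of a bounded Borel function is continuous in the mean. Lower expectations are therefore attained, and can be computed as infima over countable dense sets. All value functions below are consequently Borel.

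**Proof of Lemma 4.1.** The Neyman–Pearson lemma gives, for every Borel set $E$ in a Euclidean space,
$$\mathcal N(c',I)(E)\ge W_{|c-c'|}\big(\mathcal N(c,I)(E)\big).$$
Take $E=\{(\xi,\zeta):\zeta\le\Phi^{-1}(u(\xi))\}$. For $b\in B$, let $a$ be its nearest point in $A$. Under mean $(a,0)$, the probability of $E$ is $\mathbb E_au\ge\rho_A(u)$. Under mean $(b,\mu)$, it is $\mathbb E_b(W_\mu\circ u)$. These means are at distance at most $D$, which proves the inequality.

Put $d=e(B,A)$. If $d=0$ or $x\in\{0,1\}$, take $u_x\equiv x$. Otherwise let $b\in B$ be farthest from $A$, let $a$ be its projection onto $A$, and put $\ell(c)=(a-b)\cdot(c-a)$. The projection inequality gives $\min_A\ell=0$. Every point of $B$ is within $d$ of $A$, and $\ell(b)=-d^2$, so $\min_B\ell=-d^2$. With $\zeta$ standard normal, define
$$u_x(\xi)=\Pr\{\mu\zeta\le D\Phi^{-1}(x)+\ell(\xi)\}.$$
Applying $W_\mu$ subtracts $\mu^2$ from the right side inside the braces. Since $\mu^2+d^2=D^2$,
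$$\mathbb E_cu_x=\Phi\Big(\Phi^{-1}(x)+\frac{\ell(c)}D\Big),\qquad \mathbb E_c(W_\mu\circ u_x)=\Phi\Big(\Phi^{-1}(x)+\frac{\ell(c)-\mu^2}D\Big).$$
Minimizing the first expression over $A$ gives $x$. Minimizing the second over $B$ gives $W_D(x)$. $\square$

**Proof of Theorem 4.2.**

*Step 1: changing the evaluator.* For $i,j\le t$, put $\lambda_t^2=\sum_{l=t}^{T-1}e(C_{j,l},C_{i,l})^2$. Backward induction with Lemma 4.1 gives, at every date-$t$ history,
$$V_j^\pi\ge W_{\lambda_t}(V_i^\pi),\qquad P_j\ge W_{\lambda_t}(P_i). \tag{11}$$
The second inequality follows from the first by using a plan optimal for vintage $i$.

There is also a claim $Z_{t,x}^{i\to j}$, depending only on $\xi_{t+1},\dots,\xi_T$, that is worth $x$ to vintage $i$ and $W_{\lambda_t}(x)$ to vintage $j$. To construct it, set $Z_{T,x}=x$ and $Z_{l,x}=Z_{l+1,u_x(\xi_{l+1})}$. Here $u_x$ is the equality family for $(A,B,\mu)=(C_{i,l},C_{j,l},\lambda_{l+1})$.

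*Step 2: upper bounds.* Write $H_t=D_t+\mu_t$, using the row of the table for the agent in question. For sophisticated $\pi$, we show that $V_t^\pi(h)\ge W_{D_t}(P_0(h))$ at date $t$. This is an equality at date $T$. For the induction step, let $a$ attain $P_0(h)$. Sophistication, then (11) with the induction hypothesis, and finally Lemma 4.1 give
$$V_t^\pi(h)\ge\rho_{C_{t,t}}\big(V_t^\pi(h,a,\cdot)\big)\ge\rho_{C_{t,t}}\big(W_{H_{t+1}}\circ P_0(h,a,\cdot)\big)\ge W_{D_t}(P_0(h)).$$
For naive $\pi$, we show that $V_0^\pi(h)\ge W_{D_t}(P_t(h))$. With $a=\pi(h)$, the induction hypothesis, (11) and Lemma 4.1 give
$$V_0^\pi(h)\ge\rho_{C_{0,t}}\big(W_{H_{t+1}}\circ P_t(h,a,\cdot)\big)\ge W_{D_t}(P_t(h,a))=W_{D_t}(P_t(h)).$$
In both cases the loss is at most
$$\max_y\{\Phi(y)-\Phi(y-D_0)\}=2\Phi(D_0/2)-1.$$

*Step 3: sophisticated attainment.* Read vintage $-1$ as vintage $0$. At each date, call one action *continue* and all others *exit*. We construct a problem $\Pi_t(x)$ starting at date $t$, with a sophisticated policy, such that
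$$P_0\ge x,\qquad V_{t-1}^\pi=W_{H_t}(x).$$
The problem $\Pi_T(x)$ pays $x$. For $t<T$, take the equality family for $(C_{0,t},C_{t,t},H_{t+1})$, and let continuing lead to $\Pi_{t+1}(u_x(\xi_{t+1}))$. Then $P_0\ge x$, and self $t$ values continuing at $x'=W_{D_t}(x)$.

Let exiting pay $Z_{t,x'}^{t\to t-1}$, regardless of later actions. Self $t$ is indifferent, and we let her exit. Vintage $t-1$ values the result at $W_{\mu_t}(x')=W_{H_t}(x)$, as required.

*Step 4: naive attainment.* Now we construct $\Pi_t(x)$ with a naive policy such that
$$P_{t-1}\ge x,\qquad V_0^\pi=W_{H_t}(x).$$
Again $\Pi_T(x)$ pays $x$. Let exiting pay $Z_{t,x}^{t-1\to t}$. Then $P_{t-1}\ge x$, and self $t$ values exiting at $x'=W_{\mu_t}(x)$.

Take the equality family for $(C_{t,t},C_{0,t},H_{t+1})$, and let continuing lead to $\Pi_{t+1}(u_{x'}(\xi_{t+1}))$. Its precommitment value to self $t$ is at least $x'$, so we let her continue. Vintage $0$ values the result at $W_{D_t}(x')=W_{H_t}(x)$.

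Both constructions are jointly Borel in $x$ and the history. Since $H_0=D_0$, the choice $x=\Phi(D_0/2)$ attains the upper bound. $\square$

## EC.3 Proofs for Credible Intervals

**Proof of Corollary 5.2 and of (9).** For increasing budgets, the sophisticated $\mu_t$ and the naive $d_t$ vanish. Substituting $k_t=z/\sqrt{v_t}$ into (3) and (5) gives (6). Since $v_t^{-1}$ is affine and increasing in $t$,
$$1-\frac{v_{t+1}}{v_t}=\frac1t+O(t^{-2}),\qquad \Big(1-\sqrt{\frac{v_t}{v_0}}\Big)^2=1+O(t^{-1/2}),\qquad 1-\sqrt{\frac{v_t}{v_{t-1}}}=\frac1{2t}+O(t^{-2}).$$
Also $0\le1-\sqrt{1-v_T/v_t}\le v_T/v_t=O(t/T)$. Summing gives
$$(D^{\rm S})^2=z^2\log T+O(1),\qquad D^{\rm N}=\tfrac z2\log T+O(1).$$
Now (7) follows from $2\Phi(-D/2)=\Theta(D^{-1}e^{-D^2/8})$ as $D\to\infty$.

For (9), put $u=\log(v_0/v_t)$ and $U=2\log\Lambda$. As the mesh in $u$ tends to zero, the expressions in (6) converge to
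$$z^2\int_0^U(1-e^{-u/2})^2\,du\qquad\text{and}\qquad\frac z2\int_0^U\sqrt{1-e^{u-U}}\,du.$$
Evaluating these integrals gives (9). $\square$

**Proof of Proposition 5.3.** Variances and budgets depend on past prices but not on observations. Budgets increase along every path, so $V_t^\pi\ge V_{t+1}^\pi$ at every date-$(t+1)$ history.

Let $D(h)^2$ be the largest value of $\sum_{l\ge t}(k_l-k_0)^2\omega_l^2$ over price sequences continuing $h$. For a given current price, the value of $D$ at the successor does not depend on the observation. The induction in Step 2 of EC.2 therefore gives $V_t^\pi(h)\ge W_{D(h)}(P_0(h))$. This proves the upper bound.

For attainment, fix a maximizing price sequence and use its $d_t,k_t,\omega_t$ in (8). Following the sequence holds the claim, and the first departure sells it. Let $s_t$ be the offer at date $t$, with $s_T$ the payoff of the claim. Since $d_t\ge0$, the offer $s_{t+1}$ is nondecreasing in $\xi_{t+1}$. Its lower expectation for self $t$ is thus attained at mean $-k_t\omega_t$ and equals $s_t$. Selling at every opportunity is sophisticated and yields $s_0=\Phi(-D/2)$. By the same monotonicity, vintage $0$ evaluates holding throughout with the means $-k_0\omega_t$, which gives $\Phi(D/2)$.

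Finally, $D^2\le z^2\max\log(v_0/v_T)=z^2\log T+O(1)$. A constant price gives the matching lower bound. $\square$

**Proof of Proposition 5.4.** (i) Every feasible protocol satisfies $(k_t-k_0)_+\ge k_t^*-\kappa$. By (4), its sophisticated index is at least $\big(\sum_t(k_t^*-\kappa)^2\omega_t^2\big)^{1/2}$, which is the index of $k^*$.

For the naive index, put $w_t=\sqrt{v_t-v_T}$. Summation by parts gives
$$
D^{\rm N}\ge\sum_{t=1}^{T-1}(k_t-k_{t-1})_+w_t=\sum_{t=1}^{T-1}(w_t-w_{t+1})\sum_{l=1}^t(k_l-k_{l-1})_+\ge\sum_{t=1}^{T-1}(w_t-w_{t+1})(k_t^*-\kappa).
$$
Equality holds throughout for $k^*$. This protocol eventually equals $z/\sqrt{v_t}$, and $(k_t^*-\kappa)^2v_t=z^2+O(t^{-1/2})$. The expansions used for (7) therefore still apply.

(ii) The price stays bounded away from one exactly when its index stays bounded. Since $\omega_t=\Theta(v_t)$, the squared sophisticated index is bounded exactly when $\sum(\varrho_t-k_0v_t)^2<\infty$. This is equivalent to $\sum\varrho_t^2<\infty$, because $\sum v_t^2<\infty$.

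By monotone convergence and Tonelli's theorem, the naive index increases to
$$\sum_{t\ge1}(k_t-k_{t-1})\sqrt{v_t}=\sum_{t\ge1}(k_t-k_0)(\sqrt{v_t}-\sqrt{v_{t+1}}).$$
Here $k_t=\Theta(t\varrho_t)$ and $\sqrt{v_t}-\sqrt{v_{t+1}}=\Theta(t^{-3/2})$, which gives the second criterion. $\square$

## EC.4 Proofs for Finite Parameter Spaces

Put $\lambda=1+\eta^{-3}$ and $c_\eta=(2\eta^{-5}e^\lambda)^{1/2}$.

**Lemma EC.1 (Uniform stability).** *Fix a policy and a payoff in $[0,1]$. Let $U_A$ and $U_B$ be its recursive lower values at some history when the shapes $A_l$ and $B_l$, respectively, are used at date $l$. Suppose all coordinates in these shapes are at least $\eta$, and $e(B_l,A_l)\le\delta$ for every $l$. Then $U_B\ge U_A-c_\eta\delta$.*

*Proof.* At each node choose a minimizing $\nu\in B_l$ and a point $\nu'\in A_l$ with $|\nu-\nu'|\le\delta$. These choices define path laws $\mathbb Q$ and $\mathbb Q'$, with $U_B=\mathbb E_{\mathbb Q}g$ and $U_A\le\mathbb E_{\mathbb Q'}g$. It suffices to bound their total variation distance.

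Fix a node with nominal posterior $p$ and next nominal posterior $p^+$. Let $\bar{\mathbb E}$ be the nominal predictive expectation, and put $\chi=\bar{\mathbb E}|p^+-p|^2$. We have $\bar{\mathbb E}p^+=p$. Relative to the nominal predictive law, the predictive law of $\nu\oplus p$ has density
$$L=\frac{\nu\cdot p^+}{\nu\cdot p}=1+w\cdot(p^+-p),\qquad w=\frac{\nu}{\nu\cdot p}.$$
Define $L',w'$ from $\nu'$ in the same way. Then $L,L'\ge\eta$, $|w|\le\eta^{-1}$ and $|w-w'|\le2\delta\eta^{-2}$. The one-step relative entropy is at most the chi-square divergence, and
$$\bar{\mathbb E}\frac{(L-L')^2}{L'}\le4\delta^2\eta^{-5}\chi. \tag{12}$$
Moreover, since $\bar{\mathbb E}L=1$,
$$-\bar{\mathbb E}\log L\le\bar{\mathbb E}(L^{-1}-1)=\bar{\mathbb E}\frac{(L-1)^2}L\le\eta^{-3}\chi.$$
Let $\psi(p)=e^{\lambda|p|^2}\in[1,e^\lambda]$. Jensen's inequality gives
$$\bar{\mathbb E}[L\psi(p^+)]\ge\exp\big(\bar{\mathbb E}\log L+\lambda|p|^2+\lambda\chi\big)\ge\psi(p)e^\chi\ge\psi(p)+\chi.$$
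The left side is the conditional $\mathbb Q$-expectation of $\psi(p^+)$. Telescoping yields $\mathbb E_{\mathbb Q}\sum_l\chi_l\le e^\lambda$. By (12) and the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb Q')\le4\delta^2\eta^{-5}e^\lambda$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, completes the proof. $\square$

**Proof of Theorem 6.1.**

*Upper bounds.* Let $U^\pi$ be the recursive value that uses $K_l$ at date $l$, and let $\pi^0$ be optimal for vintage $0$. For $t+1<T$, Lemma EC.1 gives, at date $t+1$,
$$V_t^\pi\ge V_{t+1}^\pi-c_\eta e(K_t,K_{t+1}),\qquad P_{t+1}\ge P_t-c_\eta e(K_{t+1},K_t).$$
A sophisticated self can always take $\pi^0(h)$. Backward induction with the first inequality therefore gives
$$V_t^\pi(h)\ge U^{\pi^0}(h)-c_\eta\sum_{l=t+1}^{T-1}e(K_{l-1},K_l).$$
The lemma also gives $U^{\pi^0}(h_0)\ge P_0(h_0)-c_\eta\max_te(K_t,K_0)$. Hence $\mathfrak d^{\rm S}\le c_\eta M^{\rm S}$.

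For naive $\pi$, we have $P_t(h)=P_t(h,\pi(h))$. Backward induction with the second inequality gives
$$U^\pi(h)\ge P_t(h)-c_\eta\sum_{l=t+1}^{T-1}e(K_l,K_{l-1}).$$
Also $V_0^\pi(h_0)\ge U^\pi(h_0)-c_\eta\max_te(K_0,K_t)$. Hence $\mathfrak d^{\rm N}\le c_\eta M^{\rm N}$.

*Lower bounds.* Take a uniform nominal prior and two actions at every date. All observations but the last are constant. The last equals the parameter with probability $1/2$ and is otherwise uniform. At every date before $T$, vintage $s$ values a vector $u$ of payoffs on the last observation at
$$\rho_s(u)=\frac12\min_{\nu\in K_s}\nu\cdot u+\frac1{2m}\sum_yu_y.$$
The frontiers $F^{i\to j}$ therefore do not depend on the node.

If $e(K_j,K_i)>0$, the projection argument in Lemma 4.1 gives a unit vector $u$ with $\rho_i(u)-\rho_j(u)=e(K_j,K_i)/2$. For $x\in[1/4,3/4]$, the payoff $x+(u-\rho_i(u))/8$ lies in $[0,1]^m$. Thus
$$F^{i\to j}(x)\le x-e(K_j,K_i)/16\qquad\text{for }x\in[1/4,3/4]. \tag{13}$$
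When the excess is zero, (13) follows from $F^{i\to j}(x)\le x$.

At any date $t<T$, enforcement gives $S^t\le F^{0\to t}$ and $N^t\le F^{t\to0}$. Across a constant observation, $\mathsf Tf=f$. Repeated use of (2) therefore gives
$$S_{h_0}^0\le F^{1\to0}\circ\cdots\circ F^{t\to t-1}\circ F^{0\to t},\qquad N_{h_0}^0\le F^{t\to0}\circ F^{t-1\to t}\circ\cdots\circ F^{0\to1}.$$
Start either composition at $x=3/4$. Its successive values never increase. Either they fall below $1/4$, or (13) applies at every step. By (1),
$$\mathfrak d^{\rm S}\ge\min\Big\{\frac12,\ \frac1{16}\Big(e(K_t,K_0)+\sum_{l=1}^te(K_{l-1},K_l)\Big)\Big\}.$$
The same bound holds for $\mathfrak d^{\rm N}$ with every excess reversed. The maximum over $t$ of the expression in parentheses is at least each of the two terms of $M$, and hence at least $M/2$. $\square$
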